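\documentclass[11pt]{article}

\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{xcolor}
\usepackage[colorlinks=true, allcolors=blue!60!black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\PD}{\mathrm{PD}_n}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Symmetric perturbations, surviving minors and\\ Edmonds' problem in rank two}
\author{Claude}
\date{Autonomous unpublished manuscript}

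\begin{document}

\maketitle

\begin{abstract}
\noindent Conditional independences and vanishing tetrads of a Gaussian vector are bounds on the ranks of submatrices of its covariance matrix. We determine which rank bounds survive when a prescribed set of entries is changed, for every covariance matrix and every submatrix. A changed covariance occupies two positions, and we show that the question is equivalent to Edmonds' problem of maximizing the rank of $N_0+x_1N_1+\dots+x_mN_m$ when $N_1,\dots,N_m$ have rank at most two. This problem contains matching in general graphs, linear matroid parity and principal minor equivalence. We solve it in characteristic zero. The rank is maximal at a point whenever each member of an explicit list of rational functions that vanishes there still vanishes after any seven variables are changed. The criterion gives a deterministic polynomial-time algorithm for all such pencils with rational coefficients, and hence an identity test for determinants in which each variable occurs at most twice. It also decides every rank constraint of a linear structural equation model in which some parameters are free and the others are fixed at arbitrary values.
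\end{abstract}

\section{Introduction}

Much of what a Gaussian model says about a covariance matrix $\Sigma$ is expressed by the ranks of its submatrices. A conditional independence is a bound of this kind \citep{drton2009}. So is a vanishing tetrad, which is used to detect a hidden common cause \citep{bollen1993,spirtes2000}. When all the parameters of a graphical model are generic, these ranks are given by trek separation \citep{sullivant2010}. At special parameter values further minors vanish, and the graph does not show them \citep{drton2024}.

A sensitivity analysis lies between the generic and the fully specified situation. It starts from one particular matrix and lets some of its entries vary. \citet{gorgen2020} showed how to compensate such a change so that a model is kept. \citet{leonelli2026} asked what is left when there is no compensation, and gave a separation rule for the conditional independences of a matrix that is faithful to an ancestral graph. He pointed out two things that the rule leaves aside. For other matrices a minor can stay zero through a numerical cancellation, and a model has constraints, such as tetrads, that are not conditional independences. Expanding the perturbed minor answers both questions in principle, but with $m$ changed covariances the expansion has up to $3^m$ coefficients.

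The difficulty comes from symmetry. A covariance is entered twice in $\Sigma$, so that it contributes a matrix of rank up to two to each submatrix. Finding the largest rank of a pencil $N_0+\sum_e x_eN_e$ is the problem of \citet{edmonds1967}. A random substitution solves it with high probability \citep{lovasz1979}, whereas a deterministic polynomial-time solution for all pencils would imply new circuit lower bounds \citep{kabanets2004}. For coefficients of rank one it is solved by matroid intersection \citep{lovasz1989,murota2000,ivanyos2010}. For coefficients of rank two, solutions are known under additional structure. The skew-symmetric case is linear matroid parity, which includes matching in general graphs \citep{tutte1947,lovasz1980,geelen2005}. Other solved cases are the matrices partitioned into $2\times2$ blocks with one variable for each block \citep{hirai2022}, a class that arises from rigidity in the plane \citep{raz2019}, and the test of whether two matrices have the same principal minors \citep{chatterjee2025}. For arbitrary pencils the rank can be approximated deterministically \citep{blaser2018}. The rank for non-commuting variables can be computed exactly \citep{ivanyos2018,garg2020}, but it is already too large for the generic skew-symmetric $3\times3$ matrix. To our knowledge no deterministic polynomial-time algorithm was known for arbitrary coefficients of rank two. If the values must be taken in a small finite field, the problem is NP-hard even when each variable occurs twice \citep{harvey2006}.

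This paper solves the rank-two problem in characteristic zero, in two steps. The first is a local criterion for the rank to be maximal (Theorem~\ref{thm:local}). It attaches to the pencil polynomially many rational functions, and asks that those which vanish at a point keep vanishing when any seven variables move. The second step is a local search that reaches such a point in polynomial time (Theorem~\ref{thm:algorithm}). Improving a substitution with the help of auxiliary quantities is an idea of \citet{geelen1999,geelen2000} and \citet{geelen2005}, who used it in the rank-one and skew-symmetric cases. Arguing with a smallest counterexample, which vanishes on every coordinate hyperplane, is familiar from identity testing \citep{shpilka2015}. A criterion of bounded order for principal minor equivalence, valid after a generic shift, is due to \citet{aravind2026}. What is new here is a criterion that needs no structure on the coefficients besides their rank.

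For covariance matrices the results decide whether any given minor survives the change of any given set of entries, with no graph and no faithfulness assumption (Theorem~\ref{thm:cov}). The whole rank-two problem is needed for this, because every such pencil arises from a change of disjoint covariances in a positive definite matrix (Proposition~\ref{prop:universal}). The same method gives the ranks implied by a linear structural equation model with fixed and free parameters (Theorem~\ref{thm:sem}). The proofs are collected in Appendix~\ref{app:proofs}. They use only linear algebra and unique factorization of polynomials.

\section{Setting and definitions}\label{sec:setting}

\subsection{Ranks and perturbations}\label{sec:perturbations}

Let $[n]=\{1,\dots,n\}$ and let $\PD$ be the set of real positive definite $n\times n$ matrices. The submatrix of $\Sigma$ with rows in $A$ and columns in $B$ is $\Sigma_{A,B}$, and the two sets may overlap. If $\Sigma\in\PD$ is the covariance matrix of a Gaussian vector $Y$ and $C=A\cap B$, then $\rank\Sigma_{A,B}-|C|$ is the rank of the matrix of partial covariances between $Y_{A\setminus C}$ and $Y_{B\setminus C}$ given $Y_C$. Rank zero is conditional independence. Rank at most one is the vanishing of the partial tetrads, which are the $2\times2$ minors of that matrix.

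A \emph{position} is an unordered pair $\{k,l\}$ of indices, with $k=l$ allowed. Let $E_{\{k,l\}}$ be the matrix with ones at $(k,l)$ and $(l,k)$ and zeros elsewhere. For a set $P$ of positions put
\[
\Sigma(\tau)=\Sigma+\sum_{e\in P}\tau_eE_e .
\]
The vector $\tau$ is \emph{admissible} if $\Sigma(\tau)\in\PD$. A minor \emph{survives} the change of $P$ if it vanishes for every admissible $\tau$. Admissible vectors form an open set, so this means that the minor is the zero polynomial in $\tau$. Multiplying the entries at $P$ by arbitrary factors is the same as an additive change of those that are non-zero, so that multiplicative changes are included.

\begin{example}\label{ex:ci}
Let $P=\{\{3,4\}\}$ and
\[
\Sigma=\begin{pmatrix}2&0&1&1\\0&2&1&-1\\1&1&2&0\\1&-1&0&2\end{pmatrix}.
\]
If the entries $(3,4)$ and $(4,3)$ could be given different values $\tau$ and $\tau'$, the minor with rows $\{1,3,4\}$ and columns $\{2,3,4\}$ would be $\tau'-\tau$. It therefore survives the symmetric change, although no unchanged submatrix forces it to vanish.
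\end{example}

\begin{example}\label{ex:tetrad}
Let $n=8$, $C=\{1,2,3,4\}$ and $P=\{\{1,2\},\{3,4\}\}$, with
\[
\Sigma(\tau)_{C,C}=\begin{pmatrix}5&\tau_1&4&0\\ \tau_1&5&0&4\\4&0&5&\tau_2\\0&4&\tau_2&5\end{pmatrix},\qquad
\Sigma_{\{5,6,7,8\},C}=\begin{pmatrix}1&1&2&2\\2&-2&1&-1\\10&10&5&5\\5&-5&10&-10\end{pmatrix}.
\]
Let $\sigma_{57}=\sigma_{58}=\sigma_{67}=\sigma_{68}=2$ and $\sigma_{56}=\sigma_{78}=0$, and take the last four variances large enough for $\Sigma$ to be positive definite. With $D_\pm=9\pm5(\tau_1+\tau_2)+\tau_1\tau_2$, the partial covariances between $(Y_5,Y_6)$ and $(Y_7,Y_8)$ given $Y_C$ form the matrix
\[
2\begin{pmatrix}D_-/D_+&1\\1&D_+/D_-\end{pmatrix}.
\]
The partial tetrad survives, while both the row space and the column space of this matrix move with $\tau$.
\end{example}

\subsection{Pencils and transfer matrices}\label{sec:pencils}

Throughout, $\F$ is a field of characteristic zero. A \emph{rank-two pencil} is an $n_1\times n_2$ matrix
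\[
N(x)=N_0+\sum_{e=1}^m x_eN_e ,
\]
where $N_0,\dots,N_m$ have entries in $\F$ and $\rank N_e\leq2$ for $e\geq1$. There is no condition on $N_0$. Its \emph{maximal rank} is the largest rank of $N(x)$ for $x\in\F^m$, which equals its rank over the field $\F(x)$ of rational functions. Fix factorizations $N_e=U_eV_e$ in which $U_e$ has two columns and $V_e$ has two rows. Placing the $U_e$ side by side in $U$ and stacking the $V_e$ in $V$ gives
\[
N(x)=N_0+UXV,\qquad X=\diag(x_1I_2,\dots,x_mI_2).
\]

A \emph{pivot} is a square submatrix $\Pi(x)$ of $N(x)$, possibly empty, whose determinant is not the zero polynomial. The \emph{transfer matrix} $T(x)$ of the pivot is the Schur complement of $\Pi(x)$ in
\begin{equation}\label{eq:bordered}
\begin{pmatrix}N(x)&U\\V&0\end{pmatrix}.
\end{equation}
It has a row for each row of $N$ outside the pivot and two rows for each $e\in[m]$, and likewise for columns. For any row $a$, any column $b$ and $e,g\in[m]$, we write $T_{a,e}$, $T_{e,g}$ and $T_{g,b}$ for the corresponding blocks, of sizes $1\times2$, $2\times2$ and $2\times1$. The row $a$ and the column $b$ may themselves belong to variables.

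\section{The maximal rank of a rank-two pencil}\label{sec:main}

\subsection{A local criterion}

The rank at a point can fail to be maximal even though no change of a few variables increases it. To detect this we follow the entries of the transfer matrix, together with one family of cubic expressions in them.

\begin{definition}\label{def:settled}
The \emph{tests} of a pivot are the scalar rational functions
\[
T_{ab}(x)\qquad\text{and}\qquad T_{a,e}(x)\,T_{e,g}(x)\,T_{g,b}(x),
\]
for all rows $a$, all columns $b$ and all distinct $e,g\in[m]$. A point $x^0\in\F^m$ with $\det\Pi(x^0)\neq0$ is \emph{settled} if every test that vanishes at $x^0$ vanishes identically on each of the affine spaces
\[
\{x:\ x_e=x^0_e\ \text{for all}\ e\notin S\},\qquad S\subseteq[m],\quad |S|\leq7 .
\]
\end{definition}

A generic point is settled, since the only tests that vanish there are identically zero. Unlike genericity, being settled can be checked by examining polynomially many functions of at most seven variables. The main result says that it is enough.

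\begin{theorem}\label{thm:local}
Let $N(x)$ be a rank-two pencil and let $x^0$ be settled for a pivot $\Pi$. Then every entry of the transfer matrix that vanishes at $x^0$ vanishes identically. In particular, if the size of $\Pi$ is $\rank N(x^0)$, then this is the maximal rank of the pencil.
\end{theorem}

\begin{example}\label{ex:chain}
Let $N(x)$ be the $m\times m$ matrix with $x_1,\dots,x_m$ on the diagonal, $-1$ just above it and zeros elsewhere. Its rank is $m-1$ until all $m$ variables are non-zero. Take the pivot that omits the last row and the first column, with the factorizations of the $N_e$ by unit vectors. One column of $T(x)$ then contains the products $x_1,\ x_1x_2,\ \dots,\ x_1\cdots x_m$. At a point with a zero coordinate, the first of these products that vanishes becomes non-zero after a change of one variable. No such point is settled.
\end{example}

The proof considers an entry $T_{ab}$ and a smallest set of variables whose change makes it non-zero. The tests of the first kind exclude chains such as that of Example~\ref{ex:chain}. For the remaining case, the values of the tests of the second kind form a skew-symmetric matrix indexed by the variables, and thus define a graph. If three or fewer vertices disconnect the graph, the entry is assembled from the pieces and vanishes. Otherwise either a skew-symmetric identity forces it to vanish, or there are four or five variables that cannot all be needed to make it non-zero. The bound on the ranks is used through a simple fact, namely that the kernel of a non-zero linear form on a plane is a line.

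\subsection{A deterministic algorithm}

A settled point can be found by local search. The search keeps a point and a pivot whose size is the rank at that point. It changes up to seven coordinates whenever this increases the rank, or keeps the pivot invertible and increases the number of non-zero tests.

\begin{theorem}\label{thm:algorithm}
There is a deterministic algorithm that, given a rank-two pencil with rational coefficients and a rational $\varepsilon>0$, finds a rational point of $[0,\varepsilon]^m$ at which the pencil has maximal rank. Its running time is polynomial in the bit size of the input.
\end{theorem}

The theorem applies to every matrix of affine functions in which each variable occurs in at most two entries. It contains the rank-one case and the skew-symmetric rank-two case over the rationals. It also contains principal minor equivalence. Indeed, let $D$ be a diagonal matrix of variables. Two square matrices $M$ and $M'$ have the same principal minors exactly when $\det(M+D)=\det(M'+D)$. Taking logarithmic derivatives, this holds exactly when $(M+D)^{-1}_{ii}-(M'+D)^{-1}_{ii}$ vanishes for each $i$. Each difference is a Schur complement in a bordering of $\diag(M+D,M'+D)$, where every variable occurs twice.

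\section{Gaussian models}\label{sec:gaussian}

\subsection{Change of variances and covariances}

Each matrix $E_e$ has rank at most two, so $\Sigma(\tau)_{A,B}$ is a rank-two pencil. Theorem~\ref{thm:local} is therefore a criterion for survival that applies to every real covariance matrix. For rational matrices it is effective.

\begin{theorem}\label{thm:cov}
Given a rational $\Sigma\in\PD$, a set $P$ of positions and $A,B\subseteq[n]$, one can compute in deterministic polynomial time the largest rank of $\Sigma(\tau)_{A,B}$ over admissible $\tau$, together with an admissible $\tau$ that attains it. In particular one can decide whether any given minor survives the change of $P$.
\end{theorem}

One might expect positive definiteness, or the special form of the matrices $E_e$, to make this easier than the general problem. They do not.

\begin{proposition}\label{prop:universal}
From a rational rank-two pencil $N(x)$ in $m$ variables one can construct in polynomial time a rational positive definite matrix $\Sigma$, a set $P$ of $m$ disjoint off-diagonal positions and sets $A$, $B$ such that
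\[
\rank\Sigma(\tau)_{A,B}=4m+\rank N(\tau)\qquad\text{for every}\ \tau .
\]
\end{proposition}

Any rule for the surviving minors of an arbitrary covariance matrix must thus also solve linear matroid parity and principal minor equivalence.

\subsection{Structural equation models with fixed parameters}

A linear structural equation model has $Y=\Lambda Y+\epsilon$, where $I-\Lambda$ is invertible and the errors have covariance matrix $\Omega\in\PD$. Hence
\[
\Sigma=(I-\Lambda)^{-1}\,\Omega\,(I-\Lambda)^{-\top}.
\]
Cycles and correlated errors are allowed, and some components of $Y$ may be hidden. It is common to fix loadings or variances at non-zero values. Trek separation then gives only an upper bound for the rank of a submatrix.

\begin{theorem}\label{thm:sem}
Let $\Lambda$ and $\Omega$ be rational matrices as above. Let any set of entries of $\Lambda$ and any set of positions of $\Omega$ vary freely, while the others keep their values. For $A,B\subseteq[n]$, the generic rank of $\Sigma_{A,B}$ in the resulting model can be computed in deterministic polynomial time. The same holds when a set of positions of a rational concentration matrix $\Sigma^{-1}\in\PD$ varies freely.
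\end{theorem}

\begin{example}\label{ex:factors}
Let $k\geq3$ and read indices modulo $k$. Consider $k$ independent pairs $(F_i,G_i)$ of hidden factors with unit variances and free correlations $\tau_i$. The observed variables are
\[
Y_i=G_{i-1}+F_i+\epsilon_i,\qquad Y_i'=G_{i-1}-F_i+\epsilon_i' ,
\]
with independent errors. The paths $Y_i\leftarrow F_i\to Y_i'$ are disjoint, so trek separation puts no constraint on the cross-covariance matrix of $Y$ and $Y'$. This matrix has $\tau_i$ at $(i,i+1)$, $-\tau_i$ at $(i+1,i)$ and zeros elsewhere. It is the Tutte matrix of a cycle of length $k$. Its determinant vanishes on the whole model when $k$ is odd, and does not when $k$ is even.
\end{example}

\section{Discussion}\label{sec:discussion}

Deciding which minors of a covariance matrix survive a change is the same problem as maximizing the rank of a rank-two pencil, and Theorem~\ref{thm:local} answers both. The cancellations that keep a minor at zero can involve all the changed entries at once, as in Example~\ref{ex:factors}. At a settled point they can nevertheless be certified seven variables at a time. The separation rule of \citet{leonelli2026} remains much simpler where it applies, that is, for the conditional independences of a faithful matrix.

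The results have three limitations. First, the exponent of the running time is large, and we have not tried to reduce it or the number seven. A random substitution is far quicker in practice, although it does not prove that a minor survives. Second, the parameters must vary independently. Tying covariances together, as in a covariation scheme \citep{gorgen2020}, or imposing equalities between coefficients \citep{boege2024}, can produce coefficients of higher rank. Our proof does not extend to rank three, because Lemma~\ref{lem:multiaffine} rests on the blocks having size two. Whether a local criterion exists for every fixed rank is open. Third, only rank constraints are treated. The perturbed matrices may satisfy other polynomial equations, which we do not describe.

\appendix

\section{Proofs}\label{app:proofs}

Section~\ref{app:systems} describes how one entry of a transfer matrix depends on the variables. Section~\ref{app:relations} draws consequences from the vanishing of such an entry, and Section~\ref{app:sufficient} gives three conditions under which it must vanish. These are combined in Section~\ref{app:local}. The lemmas hold over every field of characteristic zero, and they are also applied over fields of rational functions.

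\subsection{Systems and shifts}\label{app:systems}

Let $E$ be a finite set and let $T$ be a matrix in which two rows and two columns are assigned to each $e\in E$, possibly among other rows and columns. With $X=\diag(x_eI_2)_{e\in E}$ put
\[
T[x]=T+T_{\bullet,E}\,X\,(I-T_{E,E}X)^{-1}\,T_{E,\bullet}.
\]
Write the vectors on which $T$ acts as $(v,y)$ and their images as $(o,w)$, where $y$ and $w$ are the parts assigned to $E$. Solving for $w$ shows that
\begin{equation}\label{eq:feedback}
(o,w)=T[x](v,y)\quad\Longleftrightarrow\quad(o,w)=T(v,\,y+Xw).
\end{equation}
It follows that $T[x][x']=T[x+x']$.

A \emph{system} on $E$ consists of blocks $\alpha_e\in\F^{1\times2}$, $\beta_e\in\F^{2\times1}$ and $K_{eg}\in\F^{2\times2}$ for $e,g\in E$. They form a row $\alpha$, a column $\beta$ and a square matrix $K$. The \emph{solution} $(w,y)$ and the \emph{output} $f$ of the system are defined by
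\[
w=\beta+Ky,\qquad y_e=x_ew_e\quad(e\in E),\qquad f=\alpha y .
\]
These are rational functions, regular at $x=0$, and $f=\sum_{k\geq0}\alpha X(KX)^k\beta$. For $T=\left(\begin{smallmatrix}0&\alpha\\ \beta&K\end{smallmatrix}\right)$ the first column of $T[x]$ is $(f,w)$.

A function is evaluated \emph{on} $S\subseteq E$ by setting $x_e=0$ for $e\notin S$. The set $S$ is \emph{null} if $f$ vanishes on $S$. Subsets of null sets are null. The \emph{restriction} of the system to $S$ keeps the blocks indexed by $S$, and its output is $f$ on $S$.

For $Z\subseteq E$ let $\alpha^Z$, $\beta^Z$ and $K^Z$ be the blocks of $T[x]$ on $Z$ that take the places of $\alpha$, $\beta$ and $K$. They form a system on $E$ over the field $\F(x_Z)$, called the \emph{shift} by $Z$. In new variables $x'$ its output is $f(x_Z+x')-f(x_Z)$ and its vector $w$ is $w(x_Z+x')$. This gives the following properties, in which $\partial_g=\partial/\partial x_g$.
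\begin{enumerate}[label=\textup{(S\arabic*)},leftmargin=3em]
\item If $Z$ is null, then $S$ is null in the shift by $Z$ if and only if $Z\cup S$ is null.
\item The shifted blocks are regular at $x_Z=0$, where they equal the original blocks. A polynomial expression in the blocks that is non-zero therefore stays non-zero after a shift.
\item On $Z$ we have $\beta^Z_e=w_e$, $K^Z_{eg}\beta^Z_g=\partial_gw_e$ and $\alpha^Z_e\beta^Z_e=\partial_ef$, for all $e,g\in E$.
\item Shifting by $Z$ and then by a disjoint set $Z'$ is the same as shifting by $Z\cup Z'$.
\end{enumerate}
We put
\[
r_{eg}=\alpha_eK_{eg}\beta_g ,
\]
and a superscript $Z$ always denotes the same quantity in the shift by $Z$.

\subsection{Consequences of being null}\label{app:relations}

A system is \emph{active} if all $\alpha_e$ and $\beta_e$ are non-zero and all sets with at most two elements are null. The terms of $f$ of degree one and two then show that
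\[
\alpha_e\beta_e=0,\qquad r_{ee}=0,\qquad r_{eg}=-r_{ge}.
\]
The \emph{graph} $R$ of an active system has vertex set $E$, with $e$ and $g$ adjacent when $r_{eg}\neq0$. A subset of $E$ is called connected if it induces a connected subgraph of $R$.

Choose vectors $\gamma_e$ with $\alpha_e\gamma_e=1$ and use $(\beta_e,\gamma_e)$ as a basis of the plane of $e$. In these bases
\[
\beta_e=\begin{pmatrix}1\\0\end{pmatrix},\quad \alpha_e=\begin{pmatrix}0&1\end{pmatrix},\quad
K_{eg}=\begin{pmatrix}p_{eg}&q_{eg}\\ r_{eg}&s_{eg}\end{pmatrix},\quad
w_e=\begin{pmatrix}\varphi_e\\ \psi_e\end{pmatrix},\quad y_e=\begin{pmatrix}\xi_e\\ \eta_e\end{pmatrix}.
\]
With $p,q,r,s$ regarded as $E\times E$ matrices, the equations of the system are
\begin{equation}\label{eq:coordinates}
\varphi=\mathbf{1}+p\xi+q\eta,\qquad \psi=r\xi+s\eta,\qquad f=\sum_e\eta_e .
\end{equation}
Thus $\xi_e=x_e$ up to terms of degree at least two, and $\eta_e=\theta_e$ up to terms of degree at least three, where
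\[
\theta_e=x_e\sum_g r_{eg}x_g .
\]
We also define
\[
z_e=\psi_e/\varphi_e,\qquad d_{eg}=(p_{eg}-s_{ge})-(p_{gg}-s_{gg}).
\]
The function $z_e$ records the direction of $w_e$. Note that $d_{gg}=0$.

If $Z\cup\{e,g\}$ is null for all $e,g\in S$, then the shift by $Z$, restricted to $S$, is active by (S1) and (S2). In it we always replace $\gamma_e$ by $\gamma_e/(\alpha^Z_e\gamma_e)$. Then $d^Z_{eg}$ is regular at $x_Z=0$ with value $d_{eg}$. Hence edges of $R$ remain edges, and non-zero entries of $d$ remain non-zero.

If $Z\cup\{e\}$ is null, (S3) shows that $\alpha_e^Z$ annihilates $w_e=\varphi_e(\beta_e+z_e\gamma_e)$ on $Z$. Therefore
\begin{equation}\label{eq:direction}
r^Z_{eg}=\alpha^Z_e\,\partial_gw_e=(\alpha^Z_e\gamma_e)\,\varphi_e\,\partial_gz_e\qquad\text{on}\ Z .
\end{equation}
The factor $(\alpha^Z_e\gamma_e)\varphi_e$ does not depend on $g$, and it equals one at the origin. In particular $z_e$ involves $x_g$ whenever $e$ and $g$ are adjacent.

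\begin{lemma}\label{lem:relations}
In an active system
\begin{equation}\label{eq:quadric}
\Bigl(1+\sum_g(p_{gg}-s_{gg})\,\xi_g\Bigr)f=-\eta^\top d\,\xi-\eta^\top q\,\eta .
\end{equation}
Moreover, the following hold for distinct $e,g,h$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item $r_{eg}\,d_{eg}=0$.
\item If $\{e,g,h\}$ is null, then $r_{eg}(d_{eh}-d_{gh})+r_{gh}(d_{ge}-d_{he})+r_{he}(d_{hg}-d_{eg})=0$.
\item If $d_{eg}\neq0$, then $r^Z_{eg}=r^Z_{ge}=0$ for every null set $Z$ that contains $e$ and $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $y_e=x_ew_e$, we have $\xi_e\psi_e=\eta_e\varphi_e$. Sum over $e$ and substitute \eqref{eq:coordinates}. As $r$ is skew-symmetric, the result is
\[
\xi^\top s\,\eta=f+\eta^\top p\,\xi+\eta^\top q\,\eta .
\]
By the definition of $d$, the difference $\eta^\top p\,\xi-\xi^\top s\,\eta$ equals $\eta^\top d\,\xi+f\sum_g(p_{gg}-s_{gg})\xi_g$. This proves \eqref{eq:quadric}.

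The right side of \eqref{eq:quadric} vanishes on every null set. Hence so does its cubic part, which up to sign is $\sum_{i,j,k}r_{ik}d_{ij}\,x_ix_jx_k$. The coefficient of $x_ex_g^2$ gives (a), and that of $x_ex_gx_h$ gives (b). For (c), apply (a) to the shift by $Z$ restricted to $Z$, in which $d^Z_{eg}\neq0$.
\end{proof}

A polynomial is \emph{multi-affine} if it has degree at most one in each variable. The common denominator of the solution usually has degree two in each variable. On a null set this degree drops.

\begin{lemma}\label{lem:multiaffine}
Let $S$ be a non-empty null set of an active system. There is a unique polynomial $u\in\F[x_S]$ with $u(0)=1$ such that, on $S$ and for every $e\in S$, the vector $\hat w_e=uw_e$ has multi-affine entries that do not involve $x_e$. The polynomial of a subset of $S$ is obtained by evaluating $u$ on it. The entries of all the vectors $\hat w_e$ and $x_e\hat w_e$ with $e\in S$ span a space of dimension at most $2|S|$ over $\F$.
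\end{lemma}
\begin{proof}
We may assume that $S=E$. Let $u$ be the least common denominator of the entries of $w$, scaled so that $u(0)=1$. The entries of the vector $(u,uw)$ have no common factor.

Fix $e$ and put $Z=E\setminus\{e\}$. The set $\{e\}$ is null in the shift by $Z$, so the non-zero linear form $\alpha_e^Z$ annihilates both $\beta_e^Z$ and $K^Z_{ee}\beta^Z_e$. Its kernel is a line and $\beta^Z_e\neq0$. Hence $K^Z_{ee}\beta^Z_e=\lambda\beta^Z_e$ for some $\lambda\in\F(x_Z)$. Solving the shifted system in the variable $x_e$ gives
\[
(1-\lambda x_e)\,w_g=(1-\lambda x_e)\,\beta^Z_g+x_eK^Z_{ge}\beta^Z_e\qquad(g\in E).
\]
So the entries of $(1-\lambda x_e)(1,w)$ are polynomials of degree at most one in $x_e$ over $\F(x_Z)$. They have no common factor, because the block of $e$ is the non-zero constant vector $\beta^Z_e$. By Gauss's lemma the entries of $(u,uw)$ have no common factor in $\F(x_Z)[x_e]$ either. The two vectors are proportional, so they differ by a factor in $\F(x_Z)$. Thus $uw$ has degree at most one in $x_e$, and $uw_e$ does not involve $x_e$.

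The ratio of two polynomials with the stated properties involves no $x_e$, since $w_e\neq0$. This proves uniqueness, and with it the claim about subsets. Finally, $\hat w=u\beta+K(uy)$ and $x_e\hat w_e=uy_e$. All the entries in question thus lie in the span of $u$ and the $2|S|$ entries of $uy$. The latter satisfy the non-trivial linear relation $\alpha(uy)=0$.
\end{proof}

In the situation of Lemma~\ref{lem:multiaffine} we factor
\begin{equation}\label{eq:factor}
\hat w_e=u_e\,\pi_e ,
\end{equation}
where $u_e$ is a polynomial with $u_e(0)=1$ and $\pi_e$ is a vector of two coprime polynomials. Then $\pi_e(0)=\beta_e$, and $\pi_e$ involves exactly the variables that $z_e$ involves on $S$. Since $\hat w_e$ is multi-affine, $u_e$ involves none of these variables. Neither factor involves $x_e$.

\begin{lemma}\label{lem:connected}
Let the graph of an active system be connected.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
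\item If a polynomial $\Phi$ in variables $(t_e)_{e\in E}$ satisfies $\Phi(\theta)=0$, then it is divisible by $\sum_et_e$.
\item If $c_0\in\F$ and $c$ is a row over $\F$ such that $c_0+cy$ has no terms of degree at most two, then $c_0=0$ and $c$ is a multiple of $\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $D\subseteq E$, skew-symmetry gives
\[
\theta_D:=\sum_{e\in D}\theta_e=\sum_{e\in D,\ g\notin D}r_{eg}\,x_ex_g .
\]
In particular $\theta_E=0$. Order the edges $\{e,g\}$ of $R$ by a monomial order on the products $x_ex_g$, and take the maximum spanning tree. Let $D$ be one of the two sides of an edge of the tree. That edge is the largest one leaving $D$, so it gives the leading monomial of $\theta_D$. The exponent vectors of the edges of a tree are linearly independent, as one sees by removing leaves. We thus obtain $|E|-1$ algebraically independent polynomials $\theta_D$. Hence the image of $\theta$ is Zariski dense in the hyperplane $\sum_et_e=0$, and $\Phi$ vanishes on it.

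(b) Write $cy=\sum_e(c'_e\xi_e+c''_e\eta_e)$. The terms of degree zero and one give $c_0=0$ and $c'=0$. The coefficient of $x_ex_g$ is then $(c''_e-c''_g)\,r_{eg}$, so $c''$ is constant along the edges of $R$.
\end{proof}

\subsection{Three sufficient conditions}\label{app:sufficient}

The first condition covers the vanishing that is due to skew-symmetry.

\begin{lemma}\label{lem:skew}
Suppose that an active system has a connected graph, that $d=0$, and that all sets with at most four elements are null. Then $E$ is null.
\end{lemma}
\begin{proof}
The series $f$ has no terms of degree at most four. The quartic part of \eqref{eq:quadric} therefore gives $\theta^\top q\,\theta=0$. By Lemma~\ref{lem:connected}(a) there is a linear form $\ell$ with $t^\top q\,t=\ell(t)\sum_et_e$. Hence $\eta^\top q\,\eta=\ell(\eta)f$, and \eqref{eq:quadric} becomes
\[
\Bigl(1+\sum_g(p_{gg}-s_{gg})\,\xi_g+\ell(\eta)\Bigr)f=0 .
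\]
The first factor equals one at the origin, so $f=0$.
\end{proof}

The second condition joins null sets that stay non-adjacent.

\begin{lemma}\label{lem:glue}
Let the index set $E$ of an active system be partitioned into connected null sets $Q_1,\dots,Q_k$. Suppose that, whenever $A\subseteq Q_i$ and $B\subseteq Q_j$ with $i\neq j$ and $|A|,|B|\leq2$, the set $A\cup B$ is null and $r^{A\cup B}_{eg}=0$ for all $e\in A$ and $g\in B$. Then $E$ is null.
\end{lemma}
\begin{proof}
For $B\subseteq E$ let $H_B\subseteq\F^{2|B|}$ be the kernel of the row $\alpha_B=(\alpha_g)_{g\in B}$.

\emph{Step 1. If $A$ and $B$ are as in the statement and each is connected, then $K_{A,B}H_B\subseteq\F\beta_A$.} We work on $A\cup B$ and use the factorization \eqref{eq:factor}. For $e\in A$, identity \eqref{eq:direction} shows that $z_e$, and hence $\pi_e$, involves no variable of $B$.

We claim that $u_e$ is the same for all $e\in A$. Let $A=\{e,e'\}$ be an edge. Then $\pi_e$ involves $x_{e'}$ and no other variable, so its entries span the polynomials of degree at most one in $x_{e'}$. Moreover $u_e\in\F[x_B]$. The entries of $\hat w_e$ and $x_e\hat w_e$ therefore span $u_e\cV$, where $\cV$ has the basis $1,x_e,x_{e'},x_ex_{e'}$. The same holds for $e'$. Suppose that $u_e\neq u_{e'}$. Both have constant term one, so they are linearly independent, and $u_e\cV+u_{e'}\cV$ has dimension eight. This space lies in the span $\cF$ of Lemma~\ref{lem:multiaffine}, whose dimension is at most $4+2|B|$. Hence $B=\{g,g'\}$ is an edge and $\cF=u_e\cV+u_{e'}\cV$. Evaluated on $B$, the space $\cF$ then has dimension two. However, on $B$ the entries of $\hat w_g$ and $x_g\hat w_g$ span a space of dimension four, because $z_g$ involves $x_{g'}$. This contradiction proves the claim.

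On $B$ we now have $\pi_e=\beta_e$ for $e\in A$, so that
\[
\beta_A+K_{A,B}\,y_B=w_A=(u_e/u)\,\beta_A .
\]
Thus $K_{A,B}$ maps every Taylor coefficient of $y_B$ into $\F\beta_A$. These coefficients lie in $H_B$ because $B$ is null, and they span it by Lemma~\ref{lem:connected}(b).

\emph{Step 2. For $i\neq j$ we have $K_{Q_i,Q_j}H_{Q_j}\subseteq\F\beta_{Q_i}$.} Since $Q_j$ is connected, $H_{Q_j}$ is spanned by the vectors $\beta_g$ for $g\in Q_j$ and $\gamma_g-\gamma_{g'}$ for its edges $\{g,g'\}$, each term being placed in its own block. Every such vector lies in $H_B$ for a vertex or an edge $B$. By Step 1 its image is a multiple of $\beta_A$ on each vertex and each edge $A$ of $Q_i$. The multiples agree because $Q_i$ is connected.

\emph{Step 3. Conclusion.} Let $(w^j,y^j)$ be the solution of the restriction to $Q_j$. The Taylor coefficients of $y^j$ lie in $H_{Q_j}$. By Step 2, for $i\neq j$ we have $K_{Q_i,Q_j}\,y^j=c_{ij}\beta_{Q_i}$ with a power series $c_{ij}$ that vanishes at the origin. The equations $\mu_i=1+\sum_{j\neq i}c_{ij}\mu_j$ therefore have a solution in power series. It satisfies
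\[
\beta_{Q_i}+\sum_jK_{Q_i,Q_j}\,\mu_jy^j=\mu_i\bigl(\beta_{Q_i}+K_{Q_i,Q_i}\,y^i\bigr)=\mu_iw^i .
\]
So the vectors with blocks $\mu_iw^i$ and $\mu_iy^i$ form the solution of the whole system. Its output is $\sum_i\mu_i\,\alpha_{Q_i}y^i=0$.
\end{proof}

The third condition treats two variables with three common neighbours.

\begin{lemma}\label{lem:twins}
Let an active system have a five-element index set $E=\{e,g\}\cup S$, all of whose proper subsets are null. Suppose that $d_{eg}\neq0$ and that each of the three elements of $S$ is adjacent to both $e$ and $g$. Then $E$ is null.
\end{lemma}
\begin{proof}
\emph{Step 1. Two elements of $S$.} Take distinct $h,h'\in S$ and work on the null set $Z=\{e,g,h,h'\}$. By Lemma~\ref{lem:relations}(c) we have $r^Z_{eg}=r^Z_{ge}=0$. By \eqref{eq:direction} and Lemma~\ref{lem:multiaffine}, each of $z_e$ and $z_g$ thus involves $x_h$ and $x_{h'}$ and no other variable. The factorization \eqref{eq:factor} takes the form
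\begin{equation}\label{eq:twin}
\hat w_e=(1+\kappa x_g)\,\pi_e(x_h,x_{h'}),\qquad \hat w_g=(1+\kappa'x_e)\,\pi_g(x_h,x_{h'})
\end{equation}
with $\kappa,\kappa'\in\F$.

Apply Lemma~\ref{lem:relations} to the shift by $Z$ restricted to $Z$. Part (a) gives $d^Z_{he}=d^Z_{hg}=0$, and part (b) then reads
\[
r^Z_{eh}\,d^Z_{eg}+r^Z_{gh}\,d^Z_{ge}=0 .
\]
The same holds with $h'$ in place of $h$, and $d^Z_{eg}\neq0$. By \eqref{eq:direction}, the gradient of $z_e$ in $(x_h,x_{h'})$ is therefore a multiple of that of $z_g$.

As a rational function of $x_h$, the function $z_g$ has degree one. Hence $\F(x_h,x_{h'})=\F(z_g,x_{h'})$, and we can write $z_e=M(z_g,x_{h'})$ with $M$ rational. The gradients being proportional, the derivative of $M$ in its second argument vanishes. So $z_e=M(z_g)$, and $M$ has degree one because $z_e$ has degree one in $x_h$. Since $\pi_e$ and $\pi_g$ have coprime entries, there is an invertible matrix $L\in\F^{2\times2}$ with
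\begin{equation}\label{eq:L}
\pi_e=L\,\pi_g .
\end{equation}

\emph{Step 2. The constants $\kappa$, $\kappa'$ and $L$ do not depend on the pair $\{h,h'\}$.} Any two pairs in $S$ share an element, say $h$. By Lemma~\ref{lem:multiaffine} they give the same vectors $\hat w_e$ and $\hat w_g$ on $\{e,g,h\}$. These vectors determine $\kappa$ and $\kappa'$ through \eqref{eq:twin}. They also determine $L$, because the entries of $\pi_g(x_h,0)$ are linearly independent when $r_{gh}\neq0$.

\emph{Step 3. Conclusion.} The set $S\cup\{g\}$ is null and connected. On it, each entry of the vector
\[
w_e-L\,(w_g+\kappa y_g)
\]
is an affine function of $y_{S\cup\{g\}}$ with constant coefficients, because $w=\beta+Ky$. By \eqref{eq:twin} and \eqref{eq:L} this vector vanishes on every subset of $S\cup\{g\}$ with at most two elements. By Lemma~\ref{lem:connected}(b) its entries are multiples of $f$, so it vanishes on $S\cup\{g\}$. There we thus have $w_e=(1+\kappa x_g)Lw_g$. The direction of $w_g$ does not involve $x_g$, by Lemma~\ref{lem:multiaffine}, so neither does $z_e$. Since $S\cup\{e\}$ is null, \eqref{eq:direction} gives $r^S_{eg}=0$. The same argument on $S\cup\{e\}$, with $L^{-1}$ and $\kappa'$, gives $r^S_{ge}=0$.

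In the shift by $S$ the sets $\{e\}$ and $\{g\}$ are null. Hence $\alpha^S_i\beta^S_i=0$ and $r^S_{ij}=0$ for all $i,j\in\{e,g\}$. Each $K^S_{ij}\beta^S_j$ is then a multiple of $\beta^S_i$, so every term of the series $\sum_k\alpha^SX(K^SX)^k\beta^S$ vanishes on $\{e,g\}$. By (S1) the set $E$ is null.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

The three conditions together cover all the cases that can occur in a smallest counterexample.

\begin{lemma}\label{lem:core}
Let an active system have $|E|\geq8$, and let all proper subsets of $E$ be null. Suppose that $r^S_{eg}=0$ whenever $e\neq g$, $r_{eg}=0$ and $|S|\leq7$. Then $E$ is null.
\end{lemma}
\begin{proof}
\emph{Step 1. A small separator.} Suppose that deleting a set $Z$ of at most three vertices, possibly none, leaves $R$ with connected components $Q_1,\dots,Q_k$, where $k\geq2$. We apply Lemma~\ref{lem:glue} to the shift by $Z$ restricted to $E\setminus Z$, which is active. Each $Q_i$ remains connected, and it is null because $Q_i\cup Z\neq E$. For $A$ and $B$ as in that lemma, $A\cup B\cup Z$ has at most seven elements. It is therefore null, and $r^{A\cup B\cup Z}_{eg}=0$ for $e\in A$ and $g\in B$ by assumption. By (S1) and (S4) the hypotheses of Lemma~\ref{lem:glue} hold. So $E\setminus Z$ is null in the shift, and $E$ is null.

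We may now assume that there is no such $Z$. Then $R$ is connected. Every vertex has at least four neighbours, since otherwise deleting its neighbours would disconnect $R$. If $d=0$, Lemma~\ref{lem:skew} applies. Otherwise take $e\neq g$ with $d_{eg}\neq0$. They are not adjacent, by Lemma~\ref{lem:relations}(a). Among four neighbours of $e$, either two are not adjacent to $g$ or three are adjacent to $g$.

\emph{Step 2. Two neighbours $h$, $h'$ of $e$ are not adjacent to $g$.} Lemma~\ref{lem:relations}(b) gives $d_{hg}=d_{h'g}=d_{eg}\neq0$. Put $Q=\{e,h,h'\}$, shift by $E\setminus(Q\cup\{g\})$ and restrict to $Q\cup\{g\}$. In the resulting active system all proper subsets are null, $Q$ is connected, and $d_{ig}\neq0$ for all $i\in Q$. If $A\subseteq Q$ has at most two elements, then $A\cup\{g\}$ is null in this system. By Lemma~\ref{lem:relations}(c) it also satisfies $r^{A\cup\{g\}}_{ig}=r^{A\cup\{g\}}_{gi}=0$ for $i\in A$. Lemma~\ref{lem:glue} thus applies to the partition into $Q$ and $\{g\}$. By (S1) the set $E$ is null.

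\emph{Step 3. Three neighbours of $e$ are adjacent to $g$.} Let $S$ consist of these three. Shift by $E\setminus(S\cup\{e,g\})$ and restrict to $S\cup\{e,g\}$. All proper subsets are null in this system, while the edges and the inequality $d_{eg}\neq0$ persist. Lemma~\ref{lem:twins} applies, and $E$ is null by (S1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
After a translation of the variables we may assume that $x^0=0$. Split a vector $v$ into its part $v'$ in the columns of the pivot and its remaining part $v''$. By the definition of the Schur complement, $(o,w)=T(x)(v'',y)$ means that, for some $v'$, we have $w=Vv$ and the vector $N(x)v+Uy$ is zero in the rows of the pivot and equals $o$ in the others. Now
\[
N(x)v+Uy=N_0v+U(y+Xw).
\]
Comparing with \eqref{eq:feedback} gives $T(x)=T(0)[x]$.

Suppose that the first claim fails. Among the entries $T_{ab}$ that vanish at $0$, and the sets $E\subseteq[m]$ on which they do not vanish, choose a pair with $|E|$ as small as possible. Since $0$ is settled, $|E|\geq8$. Consider the system on $E$ given by
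\[
\alpha_e=T_{a,e}(0),\qquad \beta_e=T_{e,b}(0),\qquad K_{eg}=T_{e,g}(0).
\]
Its output is $T_{ab}(x)$ on $E$, and its shift by $Z$ consists of the same blocks of $T(x)$ on $Z$. By minimality all proper subsets of $E$ are null, while $E$ is not.

Suppose that $\beta_e=0$ for some $e\in E$, and put $Z=E\setminus\{e\}$. The two entries of $T_{e,b}$ vanish at $0$, so by minimality they vanish on $Z$. Then $\beta^Z_e=0$, and $\{e\}$ is null in the shift by $Z$. By (S1) this makes $E$ null, a contradiction. In the same way $\alpha_e\neq0$. The system is therefore active.

The function $r^S_{eg}$ is the test $T_{a,e}T_{e,g}T_{g,b}$ on $S$. As $0$ is settled, all the hypotheses of Lemma~\ref{lem:core} hold. Hence $E$ is null, a contradiction. This proves the first claim.

If the size of $\Pi$ is $\rank N(0)$, the Schur complement of $\Pi(x)$ in $N(x)$ vanishes at $0$. It is a submatrix of $T(x)$, so it vanishes identically. The rank of $N(x)$ over $\F(x)$ is then the size of $\Pi$.
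\end{proof}

\subsection{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}

Assume $m\geq1$. The factorizations $N_e=U_eV_e$ are found by Gaussian elimination. Each pivot has at most $t=(n_1+2m)(n_2+2m)m^2$ tests. Let $\Gamma$ consist of $6t+3$ equally spaced points from $0$ to $\varepsilon$.

The algorithm keeps a point $x\in\Gamma^m$ and a pivot $\Pi$ that is invertible at $x$ and has size $\rank N(x)$. It starts from $x=0$. In each round it examines all $x'\in\Gamma^m$ that differ from $x$ in at most seven coordinates.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.8em]
\item If some $x'$ has $\rank N(x')>\rank N(x)$, it moves to $x'$ and chooses a new pivot.
\item Otherwise, if for some $x'$ the matrix $\Pi(x')$ is invertible and more tests are non-zero at $x'$ than at $x$, it moves to $x'$ and keeps the pivot.
\item Otherwise it returns $x$.
\end{enumerate}
A move of type (ii) leaves the rank unchanged. There are at most $n_1$ moves of type (i), and at most $t$ consecutive moves of type (ii). A round examines at most $(m|\Gamma|)^7$ points. At each of them it performs linear algebra on rational matrices of polynomial bit size, because all coordinates stay in $\Gamma$. The running time is therefore polynomial.

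It remains to show that the returned point $x$ is settled. Since $\rank N_e\leq2$, every minor of \eqref{eq:bordered} has degree at most two in $x_e$. Each entry of $T$ is such a minor divided by $\det\Pi$, up to sign. Hence each test multiplied by $(\det\Pi)^3$ is a polynomial of degree at most six in each variable, which we call its numerator.

Suppose that a test vanishes at $x$ but not on the affine space of Definition~\ref{def:settled} for some $S$ with $|S|\leq7$. Multiply its numerator by $\det\Pi$ and by the numerators of all the tests that are non-zero at $x$. The product is a non-zero polynomial on that space, of degree at most $6t+2$ in each variable. It is therefore non-zero at a point $x'$ of the space whose coordinates lie in $\Gamma$. At $x'$ the pivot is invertible and more tests are non-zero than at $x$, so the algorithm would have moved. Thus $x$ is settled, and $N(x)$ has maximal rank by Theorem~\ref{thm:local}.\qed

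\subsection{Proofs for Gaussian models}\label{app:gaussian}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
The smallest eigenvalue of $\Sigma$ is at least $\delta=\det\Sigma/(\tr\Sigma)^{n-1}$. Apply Theorem~\ref{thm:algorithm} to the pencil $\Sigma(\tau)_{A,B}$ with $\varepsilon=\delta/(2n)$. The resulting change has spectral norm at most $n\varepsilon<\delta$, so it is admissible. It attains the rank over the field of rational functions, which no real $\tau$ can exceed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
Write $N(\tau)=N_0+UXV$ with $X=\diag(\tau_eI_2)$. Let $J$ be the $2m\times2m$ permutation matrix that exchanges the two coordinates of each block, and consider
\[
M(\tau)=\begin{pmatrix}I+XJ&-I&-JV\\ I&0&-JV\\ 0&U&N_0\end{pmatrix}.
\]
A vector $(w,y,v)$ lies in its kernel exactly when $w=JVv$, $y=XVv$ and $N(\tau)v=0$. Hence $\rank M(\tau)=4m+\rank N(\tau)$.

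Index the first block of rows and the first block of columns by the same set $C$. Index the other rows and the other columns by disjoint new sets $A'$ and $B'$, and put $A=C\cup A'$ and $B=C\cup B'$. The block of $M(0)$ indexed by $C\times C$ is the identity, so there is a symmetric matrix $\Sigma$ on $C\cup A'\cup B'$ with $\Sigma_{A,B}=M(0)$. Its principal blocks on $A'$ and on $B'$ are not yet specified. Take both equal to $\rho I$. The Schur complement of the block on $C$ is then $\rho I$ plus a fixed symmetric matrix, so $\Sigma$ is positive definite once $\rho$ exceeds the sum of the absolute values of the entries of that matrix. Finally let $P$ consist of the $m$ pairs exchanged by $J$. Then $\Sigma(\tau)_{A,B}=M(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sem}]
Consider the matrix
\[
\begin{pmatrix}\Omega&I-\Lambda&0\\ (I-\Lambda)^\top&0&I_{[n],B}\\ 0&I_{A,[n]}&0\end{pmatrix}.
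\]
Its leading $2n\times2n$ block is invertible whenever $I-\Lambda$ is, and the lower right $n\times n$ block of the inverse is $-\Sigma$. The Schur complement of the leading block is thus $\Sigma_{A,B}$, and the rank of the matrix is $2n+\rank\Sigma_{A,B}$. The entries are affine in the free parameters, each of which occurs at most twice. This is a rank-two pencil. The valid parameter values form a non-empty open set, so the generic rank over them is the maximal rank, and Theorem~\ref{thm:algorithm} applies. For a concentration matrix use
\[
\begin{pmatrix}\Sigma^{-1}&I_{[n],B}\\ I_{A,[n]}&0\end{pmatrix},
\]
whose rank is $n+\rank\Sigma_{A,B}$.
\end{proof}

\end{document}
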